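# A SHORT PROOF OF SUPERLINEAR CONVERGENCE FOR SECANT UPDATES OF MATRIX FACTORIZATIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Martínez proved local linear and q-superlinear convergence for a family of quasi-Newton methods which update both factors of $B_k=A_k^{-1}R_k$ by a least-change rule. We give a short, self-contained proof under the same hypotheses: the Jacobian is nonsingular and Hölder continuous at the root, averaged Jacobians have factors with the prescribed structure, the factorization is Lipschitz continuous at the Jacobian of the root, and the initial point and factors are accurate enough. Two inequalities for a single iteration show that one function of the point and the factors never increases. It follows that the error ratios are square summable, with a sum as small as desired for good enough initial data. This statement contains both convergence theorems.

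## 1. INTRODUCTION

Let $F$ be a $C^1$ mapping from an open subset of $\mathbb R^n$ into $\mathbb R^n$, with Jacobian $J(x)$. A secant method approximates a root $x^*$ of

$$F(x)=0 \tag{1.1}$$

by the points

$$x^{k+1}=x^k-B_k^{-1}F(x^k), \tag{1.2}$$

where $B_{k+1}$ is required to map $x^{k+1}-x^k$ to $F(x^{k+1})-F(x^k)$.

The two methods of Broyden [2] meet this requirement with the smallest possible change in $B_k$ and in $B_k^{-1}$, respectively. Johnson and Austria [12] applied the same principle to triangular factors of $B_k$. Martínez [16] unified these methods, together with sparse and symmetric variants, by writing $B_k=A_k^{-1}R_k$ and projecting the pair $(A_k,R_k)$. His main result [16, Theorems 3.1 and 3.2] holds under the hypotheses recalled in Section 3. It says that the methods converge locally with any prescribed linear rate, and that the convergence is q-superlinear.

His proof follows the two-stage plan of Broyden, Dennis and Moré [3], as do the general theories in [6,17,18]. The first stage obtains linear convergence from a perturbation lemma for (1.2), a bounded deterioration inequality, and an induction which controls the accumulated deterioration. The second stage uses that convergence in a finer study of the matrices and ends with the Dennis–Moré criterion [5].

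Shortcuts are known for Broyden's methods, where the update has an explicit formula. The first method satisfies

$$\|B_{k+1}-B_k\|=\frac{\|F(x^{k+1})\|}{\|x^{k+1}-x^k\|} \tag{1.3}$$

(see, for example, [15, Section 3]), and such quotients can be controlled by telescoping squared Frobenius norms [7,8,13]. Lin, Ye and Zhang [14] obtained explicit local rates for both of Broyden's methods under a Lipschitz condition. They treat the two methods separately, and in each case they prove linear convergence first.

In this paper we prove Martínez's result in one stage. The idea is to let the size $d$ of the update control everything. An identity which extends (1.3) bounds the error ratio of an iteration by a multiple of $d$. The projection reduces the squared error of the factors by at least $d^2/2$, up to a power of $\|x-x^*\|$. Both facts hold *before any convergence is known*. The second keeps $d$ small, the first then makes the error contract, and this contraction pays for the extra term in the second.

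The ingredients have precedents. The comparison pair $\bar E$ used below and the estimate (3.7) are those of [16, Lemmas 3.1 and 3.2]; we prove them again. Inequality (3.4) is of quasi-Fejér type [4], and similar estimates occur in adaptive filtering [9] and in the online-learning approach to quasi-Newton methods [11]. Functions which add the error of the point to the error of the matrix are used in [10], for methods that evaluate second derivatives. Our contribution is the one-stage argument for secant projections built from these ingredients. No result of the cited papers is used in the proof.

### NOTATION

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. Fix $\alpha\in(0,1)$ and two arbitrary scalar products $\langle\ ,\ \rangle_a$, $\langle\ ,\ \rangle_b$ on $\mathbb R^{n\times n}$, with norms $\|\cdot\|_a$, $\|\cdot\|_b$. On pairs of matrices $E=(A,R)$ we use the scalar product

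$$\langle (A,R),(A',R')\rangle_\alpha=\alpha\langle A,A'\rangle_a+(1-\alpha)\langle R,R'\rangle_b$$

and its norm $\|\cdot\|_\alpha$. By equivalence of norms, $\|A\|$ and $\|R\|$ are at most a fixed multiple of $\|E\|_\alpha$.

## 2. THE FAMILY

A member of the family is specified by the norm $\|\cdot\|_\alpha$ and two linear manifolds (affine subspaces) $S_A,S_R\subset\mathbb R^{n\times n}$. One iteration starts from a point $x$ and a pair $E=(A,R)$. It computes

$$x_+=x-R^{-1}AF(x),\qquad s=x_+-x,\qquad y=F(x_+)-F(x), \tag{2.1}$$

and then

$$E_+=(A_+,R_+)=\operatorname*{argmin}_{E'\in V}\|E'-E\|_\alpha, \tag{2.2}$$

where

$$V=\{(A',R')\in S_A\times S_R \ :\ R's=A'y\}.$$

The iteration is *well defined* if $A$ and $R$ are nonsingular, $x$ and $x_+$ lie in the domain of $F$, and $V\neq\emptyset$. In that case $E_+$ is the orthogonal projection of $E$ on the linear manifold $V$.

Repeating (2.1)–(2.2) produces $x^k$ and $E_k=(A_k,R_k)$, $k=0,1,2,\dots$. This is the algorithm (2.1)–(2.4) of [16]. If $F(x)=0$, then $x_+=x$, and this case needs no separate treatment below.

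In the following examples, taken from [16], both matrix norms are the Frobenius norm.

**EXAMPLE 1.** The choice $S_A=\{I\}$, $S_R=\mathbb R^{n\times n}$ gives Broyden's first method. Restricting $S_R$ to a sparsity pattern gives Schubert's method.

**EXAMPLE 2.** The choice $S_A=\mathbb R^{n\times n}$, $S_R=\{I\}$ gives Broyden's second method.

**EXAMPLE 3.** If $S_A$ consists of the unit lower triangular matrices and $S_R$ of the upper triangular matrices, we obtain the method of Johnson and Austria.

## 3. CONVERGENCE RESULTS

We adopt the hypotheses of [16, Section 3]. The set $\Omega\subset\mathbb R^n$ is open and convex, $F\in C^1(\Omega)$, and $x^*\in\Omega$ is a root of $F$ at which $J^*=J(x^*)$ is nonsingular. For some $M,p>0$,

$$\|J(x)-J^*\|\le M\|x-x^*\|^p\qquad (x\in\Omega). \tag{3.1}$$

Two matrix-valued functions $\mathcal A,\mathcal R$ are given on an open neighborhood $W$ of $J^*$, with the following properties.

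(a) The matrices $A_*=\mathcal A(J^*)$ and $R_*=\mathcal R(J^*)$ are nonsingular, and $J=\mathcal A(J)^{-1}\mathcal R(J)$ for every $J\in W$.

(b) For some $c>0$ and every $J\in W$,

$$\|\mathcal A(J)-A_*\|_a\le c\|J-J^*\|,\qquad \|\mathcal R(J)-R_*\|_b\le c\|J-J^*\|. \tag{3.2}$$

(c) Whenever $x,z\in\Omega$, the matrix $\bar J=\int_0^1J(x+t(z-x))\,dt$ belongs to $W$, and $\mathcal A(\bar J)\in S_A$, $\mathcal R(\bar J)\in S_R$.

Put $E_*=(A_*,R_*)$. For one iteration we write

$$e=\|x-x^*\|,\qquad D=\|E-E_*\|_\alpha,\qquad d=\|E_+-E\|_\alpha,$$

and likewise $e_+=\|x_+-x^*\|$, $D_+=\|E_+-E_*\|_\alpha$.

**LEMMA 3.1.** *Under the hypotheses of this section, there are a neighborhood $N$ of $(x^*,E_*)$ and constants $C_1,C_2>0$ such that, for all $(x,E)\in N$, the iteration is well defined and*

$$e_+\le C_1\,d\,e, \tag{3.3}$$

$$D_+^2+\tfrac12d^2\le D^2+C_2\,e^{2p}. \tag{3.4}$$

**PROOF.** We have $F(z)=J^*(z-x^*)+o(\|z-x^*\|)$ with $J^*$ nonsingular. Hence, on some ball $U\subset\Omega$ centered at $x^*$, each of $\|F(z)\|$ and $\|z-x^*\|$ is at most a constant multiple of the other.

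The map $(x,E)\mapsto x_+$ is continuous near $(x^*,E_*)$ and sends this point to $x^*$. So we can choose a compact neighborhood $N$ of $(x^*,E_*)$ on which $A,R$ are nonsingular and $x,x_+\in U$. All $O$-estimates below are uniform on $N$. Since $R^{-1}A$ is bounded on $N$,

$$\|s\|=O(e),\qquad e_+\le e+\|s\|=O(e),\qquad \|y\|=O(e+e_+)=O(e). \tag{3.5}$$

Define

$$\bar J=\int_0^1J(x+ts)\,dt,\qquad \bar E=(\mathcal A(\bar J),\mathcal R(\bar J)). \tag{3.6}$$

Since $y=\bar Js$, conditions (a) and (c) give $\bar E\in V$. Thus the iteration is well defined. By (3.2), (3.1) and (3.5),

$$\eta:=\|\bar E-E_*\|_\alpha\le c\|\bar J-J^*\|\le cM\max\{e,e_+\}^p=O(e^p). \tag{3.7}$$

The equations $Rs=-AF(x)$ and $R_+s=A_+y$ give

$$AF(x_+)=Ay-Rs=(A-A_+)y-(R-R_+)s. \tag{3.8}$$

The right-hand side is $O(de)$ by (3.5), and $A^{-1}$ is bounded on $N$. Therefore $e_+=O(\|F(x_+)\|)=O(de)$, which is (3.3).

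Finally, $E-E_+$ is orthogonal to $E_+-\bar E$, because $\bar E\in V$. Expanding the square of $E-E_*=(E-E_+)+(E_+-E_*)$, we get

$$D^2=D_+^2+d^2+2\langle E-E_+,\ \bar E-E_*\rangle_\alpha. \tag{3.9}$$

The last term is at least $-2d\eta\ge-\tfrac12d^2-2\eta^2$, and (3.4) follows from (3.7). ∎

These two inequalities are all that we need to know about the method.

**THEOREM 3.1.** *Assume the hypotheses of this section, and let $r\in(0,1)$. There are neighborhoods of $x^*$ and of $(A_*,R_*)$ such that, whenever $x^0$ and $(A_0,R_0)$ belong to them, all the iterations are well defined and there are numbers $q_k\ge0$ with*

$$\|x^{k+1}-x^*\|\le q_k\|x^k-x^*\|\quad(k=0,1,2,\dots),\qquad \sum_{k=0}^\infty q_k^2\le r^2. \tag{3.10}$$

*In particular, $\|x^{k+1}-x^*\|\le r\|x^k-x^*\|$ for every $k$, and $x^k$ converges to $x^*$ q-superlinearly.*

**PROOF.** Define

$$\Phi(x,E)=D^2+Ke^{2p},\qquad K=\frac{C_2}{1-r^{2p}}.$$

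Choose $\delta>0$ so small that $2C_1^2\delta\le r^2$ and $L=\{\Phi<\delta\}\subset N$. The set $L$ contains a product of neighborhoods of $x^*$ and $E_*$.

Let $(x,E)\in L$. Since $K\ge C_2$, (3.4) gives $d^2\le2\Phi(x,E)<2\delta$. Hence $C_1d\le r$, and (3.3) gives $e_+\le re$. Therefore

$$Ke_+^{2p}\le Kr^{2p}e^{2p}=(K-C_2)e^{2p}.$$

Adding this inequality to (3.4), we obtain

$$\Phi(x_+,E_+)+\tfrac12d^2\le\Phi(x,E). \tag{3.11}$$

So the iteration maps $L$ into itself and can be repeated indefinitely from any $(x^0,E_0)\in L$. Put $q_k=C_1\|E_{k+1}-E_k\|_\alpha$. The first part of (3.10) is (3.3), and summing (3.11) gives

$$\sum_{k=0}^\infty q_k^2\le2C_1^2\,\Phi(x^0,E_0)\le r^2.$$

Consequently $q_k\le r$ for all $k$, and $q_k\to0$. ∎

The two assertions in the last sentence of the theorem are, respectively, Theorems 3.1 and 3.2 of [16].

## 4. SOME CONSEQUENCES OF THE PROOF

The observations of this section are not needed for Theorem 3.1. In each of them, the hypotheses of Section 3 remain in force except for the change indicated.

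### A. AN EXPLICIT RATE

Under the conditions of Theorem 3.1, apply the arithmetic–geometric mean inequality to $q_0^2,\dots,q_{k-1}^2$. This gives

$$\|x^k-x^*\|\le q_0\cdots q_{k-1}\,\|x^0-x^*\|\le\Big(\frac r{\sqrt k}\Big)^k\|x^0-x^*\|\qquad(k\ge1). \tag{4.1}$$

This use of the mean inequality is standard, and rates of this form are known for Broyden's methods [7,14]. Here (4.1) holds for the whole family and for every exponent $p>0$.

### B. CONVEX STRUCTURES

Theorem 3.1 remains true if $S_A$ and $S_R$ are closed convex sets. In that case $V$ is closed and convex, and the projection satisfies $\langle E-E_+,E_+-\bar E\rangle_\alpha\ge0$. So (3.9) holds with $\ge$ in place of $=$, which is the only direction we used.

### C. WEAKER CONTINUITY OF THE JACOBIAN

Theorem 3.1 also remains true if (3.1) is replaced by

$$\|J(x)-J^*\|\le\omega(\|x-x^*\|),\qquad\int_0^1\frac{\omega(t)^2}{t}\,dt<\infty, \tag{4.2}$$

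where $\omega:[0,\infty)\to[0,\infty)$ is nondecreasing and positive for $t>0$. This square-Dini condition, and the series below, are used by An [1] for a BFGS method in optimization.

By (3.5), $\max\{e,e_+\}\le\kappa e$ on $N$ for some constant $\kappa$. Hence Lemma 3.1 holds with $g(e)=2c^2\omega(\kappa e)^2$ in place of $C_2e^{2p}$. Define $\Psi(t)=\sum_{j\ge0}g(r^jt)$. Comparing the term of index $j\geq1$ with an integral over $[r^jt,r^{j-1}t]$, we find

$$g(t)\le\Psi(t)\le g(t)+\frac1{\log(1/r)}\int_0^t\frac{g(u)}u\,du.$$

Condition (4.2) forces $g(t)\to0$ as $t\to0$. Thus $\Psi$ is finite, nondecreasing and positive for $t>0$, and it tends to $\Psi(0)=0$. Moreover, $e_+\le re$ implies $\Psi(e_+)\le\Psi(re)=\Psi(e)-g(e)$. The proof of Theorem 3.1 now applies with $\Phi=D^2+\Psi(e)$.

## 5. FINAL REMARKS

The proof in [16] consists of six lemmas and two theorems. It also imports a perturbation result for (1.2) and the Dennis–Moré criterion. Here, identity (3.8) does the work of both imported results, since a small update gives contraction and updates tending to zero give superlinear convergence. Inequality (3.11) replaces the bounded deterioration lemma, the four-part induction and the argument by contradiction in [16, Lemma 3.3, Theorem 3.1 and Lemma 3.5]. The product $B_k=A_k^{-1}R_k$ is never compared with $J^*$ or with $B_{k+1}$, so [16, Lemma 3.6] is not needed either.

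One could shorten the second stage of [16] by the telescoping argument familiar from Broyden's method. That would leave the first stage in place, because the telescoping needs to know beforehand that the perturbations are summable. In the present proof the term $Ke^{2p}$ absorbs each perturbation in the iteration where it arises, so no preliminary convergence theorem is required.
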